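\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hr}{\mathcal{H}_r}
\newcommand{\HrD}{\mathcal{H}_r^D}
\newcommand{\dl}{\operatorname{deg-list}}
\newcommand{\dist}{\operatorname{dist}_1}
\newcommand{\del}{\operatorname{del}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Efficient Lipschitz Extensions\\ for Degree Lists and Degree Distributions of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

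\begin{abstract}
Raskhodnikova and Smith showed that the sorted degree list has an efficiently computable Lipschitz extension from graphs of maximum degree $D$ to all graphs, with stretch $3/2$ in $\ell_1$. Later work lowered the stretch to $1$. Both constructions need every edge to have two endpoints. We give efficient extensions for $r$-uniform hypergraphs, for every $r$.

Our extension of the sorted degree list has the optimal stretch $1$ in $\ell_p$ for all $p\ge2$, and on graphs for all $p\ge1$. Our extension of the cumulative degree histogram has stretch less than $r/(r-1)$ in $\ell_2$. The change of norm cannot be avoided in a result that is uniform in $r$: in $\ell_1$, every extension of either statistic has stretch $\Omega(\min\{r,D\}^{1/8})$. We achieve stretch $\sqrt D$ in $\ell_1$ in polynomial time.

Pure differential privacy does not have to pay for this stretch. Using an extension whose values are convex sets, we obtain a polynomial-time $\eps$-node-private algorithm for the degree distribution of a hypergraph. It is not given $D$, and its $\ell_1$ error on inputs of maximum degree $D$ is $O(rD^2/\eps)$, which is optimal.
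\end{abstract}

\section{Introduction}\label{sec:intro}

Many sensitive data sets record interactions between people. When each interaction has two participants, the data set is a graph. Email threads, joint publications and group meetings have more participants, and they form a \emph{hypergraph}. \emph{Node differential privacy} asks that the output of an analysis hide the presence of any one person together with all the interactions in which that person took part. This is hard to achieve because one person can take part in a large share of the interactions.

Lipschitz extensions are a standard way around this difficulty~\cite{BBDS13,KNRS13,CZ13}. One finds a function that equals the desired statistic on inputs of small maximum degree and has low sensitivity on all inputs, and one adds noise to that function. Raskhodnikova and Smith~\cite{RS15} gave the first efficient construction of this kind for a high-dimensional statistic, the sorted degree list of a graph. In this paper, we determine how their theorem generalizes to hypergraphs, and we use the answer to release degree distributions of hypergraphs privately.

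\paragraph{Lipschitz extensions.}
A map $f$ between metric spaces is \emph{$L$-Lipschitz} if it increases no distance by more than a factor of $L$. The least such $L$ is its \emph{Lipschitz constant}.

\begin{definition}[Extension and stretch]
Let $X'\subseteq X$ and $Y$ be metric spaces, and let $f:X'\to Y$ have Lipschitz constant $L$. A map $\hat f:X\to Y$ is an \emph{extension of $f$ with stretch $s$} if it agrees with $f$ on $X'$ and is $sL$-Lipschitz.
\end{definition}

The stretch is the factor by which the noise must grow when privacy is required on all of $X$. For Laplace noise it is measured in $\ell_1$, and for Gaussian noise in $\ell_2$.

\paragraph{Metrics on hypergraphs.}
Fix $r\ge2$. Let $\Hr$ be the set of finite $r$-uniform hypergraphs, with repeated edges allowed. We write $H-v$ for the result of deleting a vertex $v$ and all edges containing it, and call $H$ and $H-v$ \emph{node neighbors}. The \emph{node distance} is the shortest-path metric of this relation. A hypergraph is \emph{$D$-bounded} if every vertex lies in at most $D$ edges. The $D$-bounded members of $\Hr$ form the set $\HrD$.

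We consider two statistics. The \emph{degree list} $\dl(H)$ consists of the degrees in nonincreasing order. The \emph{cumulative degree histogram} $c(H)$ has entries $c_k(H)=|\{v:\deg(v)\ge k\}|$ for $k\ge1$. We write $c^D(H)$ for its first $D$ entries.

\paragraph{Why do hypergraphs matter for graph data?}
Fix a graph $F$ on $r$ vertices. To a graph $G$, associate the hypergraph with one edge for each copy of $F$ in $G$. This operation commutes with vertex deletion. Hence our upper bounds on sensitivity, and our private algorithm, apply to the distribution of the number of copies of $F$ at a vertex. When $F$ is an edge, this is the degree distribution. When $F$ is a triangle, $D$ bounds the number of triangles at a vertex, and the degrees of $G$ are unrestricted.

\paragraph{Existence and efficiency of extensions.}
Real-valued functions always extend with stretch $1$~\cite{McS34}, but the general formula does not give an efficient algorithm. For weighted counts of edges and subgraphs, linear programming does~\cite{KNRS13,CZ13}. The extension of the degree list in~\cite{RS15} has stretch $3/2$ in $\ell_1$. Day, Li and Lyu~\cite{DLL16} then analyzed a greedy algorithm that scans the edges in a fixed order, and their analysis gives stretch $1$.

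Recently, Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU26} gave a randomized node-stable projection onto bounded-degree graphs. They also gave a constant-stretch extension in $\ell_2$ for sums of vectors attached to edges (see also~\cite{BS26}). They note that the work on hypergraphs they survey is either inefficient or assumes a degree bound, and they leave the hypergraph case open. Private algorithms have been proposed for collections of counting queries over joins~\cite{DSY23} and, by a projection specific to triangles, for triangle histograms~\cite{DZBJ18}. For general hypergraphs with $r\ge3$, we know of no earlier efficient extension of the degree list or the degree distribution whose stretch is independent of the size of the input.

\subsection{Our Contributions}

All extensions below are from $\HrD$ to $\Hr$. Polynomial time means polynomial in $D$ and the size of the input, with an exponent that does not depend on $r$.

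\paragraph{Lipschitz Extension of the Degree List (Section~\ref{sec:list}).}
We carry the quadratic program of~\cite{RS15} over to hypergraphs and find its exact sensitivity.

\begin{theorem}\label{thm:list}
For all $r\ge2$ and $D\ge1$, the function $\dl$ has a polynomial-time computable extension that has stretch $1$ in $\ell_p$ for every $p\in[2,\infty]$. For $r=2$, the same extension has stretch $1$ for every $p\in[1,\infty]$.
\end{theorem}

On graphs, our function is the one defined in~\cite{RS15}, so the stretch of that function is $1$ and not merely at most $3/2$. Unlike the greedy extension of~\cite{DLL16}, it does not depend on the names of the vertices.

\paragraph{Lipschitz Extension of the Degree Distribution (Sections~\ref{sec:set} and~\ref{sec:hist}).}
An $\ell_2$ bound for the list says nothing about the histogram, because many small changes in fractional degrees can accumulate in one bin. We therefore use a second construction. We first assign to each hypergraph a convex set of histograms, which moves by at most $rD$ in $\ell_1$ when a vertex is deleted. We then read off a single vector from the support function of this set.

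\begin{theorem}\label{thm:hist}
For all $r\ge2$ and $D\ge1$, the function $c^D$ has an extension that is $rD$-Lipschitz in $\ell_2$, and so has stretch less than $r/(r-1)$. It can be computed by solving at most $2D$ linear programs of polynomial size.
\end{theorem}

\paragraph{The Stretch in $\ell_1$ (Section~\ref{sec:lower}).}
The theorem of~\cite{RS15} does not remain true in $\ell_1$ with any absolute constant in place of $3/2$, even if running time is ignored.

\begin{theorem}\label{thm:l1}
In $\ell_1$, every extension of $\dl$ or of $c^D$ has stretch at least $\frac13\min\{r,D\}^{1/8}$. Both functions have polynomial-time computable extensions with stretch at most $\sqrt D$.
\end{theorem}

Thus the optimal stretch in $\ell_1$ is $D^{\Theta(1)}$ when $r\ge D$. We do not determine the exponent. We also do not know whether the stretch in $\ell_1$ stays bounded when $r\ge3$ is fixed and $D$ grows.

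\paragraph{Private Release of the Degree Distribution (Sections~\ref{sec:mech} and~\ref{sec:error}).}
By Theorem~\ref{thm:l1}, adding Laplace noise to an extension loses a polynomial factor in general. We avoid this loss by working directly with the convex sets. Let $\del_D(H)$ be the least number of edges whose removal makes $H$ a $D$-bounded hypergraph. It is at most $\sum_v\max\{0,\deg(v)-D\}$.

\begin{theorem}\label{thm:private}
For $\eps\in(0,1]$, there is a polynomial-time $\eps$-node-private algorithm that, given $H\in\Hr$ and a public upper bound $N$ on its numbers of vertices and edges, outputs a sequence $Z$ with
\[
\E\|Z-c(H)\|_1=O\Big(r\cdot\min_{D\ge1}\Big(\del_D(H)+\frac{D^2}{\eps}\Big)\Big).
\]
The same bound holds for estimating $\dl(H)$. The hidden constant is absolute.
\end{theorem}

Here the running time is also polynomial in $N$. On $D$-bounded inputs the error is $O(rD^2/\eps)$. This is optimal even among algorithms that are private only on $\HrD$ (Proposition~\ref{prop:optimal}).

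\section{Definitions}\label{sec:defs}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and let $\one$ be the all-ones vector. Inequalities between vectors hold coordinatewise. We identify finite sequences that differ by trailing zeros. Vertices are positive integers, $E_v$ is the collection of edges containing $v$, and $\sqcup$ denotes disjoint union.

\subsection{Sensitivity of Degree Statistics}

A shortest path between two hypergraphs can be arranged to make all its deletions first. Such a path stays in $\HrD$ if its endpoints do. So Lipschitz constants on both $\Hr$ and $\HrD$ can be checked on node neighbors. We also use the standard fact that sorting two vectors does not increase their distance in any $\ell_p$ norm.

\begin{lemma}\label{lem:constants}
On $\HrD$, the Lipschitz constant of $\dl$ in $\ell_p$ is $r^{1/p}D$. The Lipschitz constant of $c^D$ is $rD$ in $\ell_1$ and exceeds $(r-1)D$ in $\ell_2$.
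\end{lemma}

\begin{proof}
Deleting a vertex removes at most $D$ edges. This lowers each degree by at most $D$ and the sum of the degrees by at most $rD$. Lowering one degree by $1$ changes one entry of $c^D$ by $1$. The upper bounds follow, and $D$ copies of a single edge attain them. For the last claim, take $D$ edges that share one vertex and are otherwise disjoint. Deleting that vertex lowers $c_1$ by $(r-1)D+1$.
\end{proof}

If repeated edges are forbidden, $D$ edges with $r-1$ common vertices show that the first constant is still at least $(r-1)^{1/p}D$.

The next lemma, essentially from~\cite{RS15}, converts between the two statistics. For real $x$ and an integer $i\ge1$, let $[x]_i=\min\{1,(x-i+1)_+\}$. For a finite real sequence $z$, define $J(z)_i=\sum_k[z_k]_i$.

\begin{lemma}\label{lem:conj}
The map $J$ is $1$-Lipschitz in $\ell_1$. Moreover, $J(\dl(H))=c(H)$ and $J(c(H))=\dl(H)$.
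\end{lemma}

\begin{proof}
The first claim holds because $\sum_i|[x]_i-[x']_i|=|x_+-x'_+|\le|x-x'|$. On nonincreasing sequences of nonnegative integers, $J$ is conjugation of partitions, which is an involution.
\end{proof}

\subsection{Basic Tools}

An algorithm $\mathcal A$ is \emph{$\eps$-node-private} if $\Pr[\mathcal A(H)\in S]\le e^{\eps}\Pr[\mathcal A(H')\in S]$ for all node neighbors $H,H'$ and all events $S$. Privacy parameters add under adaptive composition. If a real function is $L$-Lipschitz, then releasing it with added noise $\Lap(b)$, of density $e^{-|x|/b}/(2b)$, is $(L/b)$-node-private~\cite{DMNS06}.

We use two algorithmic results. First, a convex quadratic function with rational coefficients has a rational minimizer over a nonempty rational polytope, and one can be found in polynomial time~\cite{KTK80}. Second, log-concave densities can be sampled with small multiplicative error.

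\begin{lemma}[{\cite[Theorem 2.1]{MV22}}; see also \cite{BST14}]\label{lem:sample}
Let $Q\subset\R^D$ be a cube of diameter $R$, and let $h:Q\to\R$ be concave and $L$-Lipschitz in $\ell_2$. Given $\xi\in(0,1)$ and an oracle for $h$, one can sample from a density that is within a factor $e^{\pm\xi}$ of the density proportional to $e^{h}$ at every point of $Q$. The number of oracle calls and arithmetic operations is polynomial in $D$, $LR$ and $\log(1/\xi)$.
\end{lemma}

\section{Limits on Lipschitz Extensions in $\ell_1$}\label{sec:lower}

This section proves the lower bound in Theorem~\ref{thm:l1}, in the following form.

\begin{prop}\label{prop:lower}
Let $k\ge0$, $r>3^k$ and $D\ge2\cdot4^k$. Every extension of $c^D$ has stretch at least $(1-3^k/r)(6/5)^k$ in $\ell_1$.
\end{prop}

We first make the extension additive over connected components. We then show that an additive extension yields a stable way of weighting the edges of a hypergraph. A gadget made of four edges shows that such a weighting loses a factor of $6/5$, and the losses multiply when the gadget is substituted into itself.

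\subsection{Additive Extensions}

The following averaging argument adapts Lindenstrauss's method for linearizing Lipschitz projections~\cite{Lin64}.

\begin{lemma}\label{lem:additive}
If $c^D$ has an $L$-Lipschitz extension $f:\Hr\to\ell_1^D$, then it has an $L$-Lipschitz extension $\tilde f$ that is invariant under isomorphism and satisfies $\tilde f(H\sqcup H')=\tilde f(H)+\tilde f(H')$.
\end{lemma}

\begin{proof}
An $L$-Lipschitz function that vanishes on the empty hypergraph has norm at most $L|V(H)|$ at $H$. Since $\Hr$ is countable, every sequence of such functions has a pointwise convergent subsequence. Average $f$ over all permutations of the vertex names in $[t]$ and take such a limit as $t\to\infty$. This lets us assume that $f$ is invariant under isomorphism.

List the connected members of $\Hr$, up to isomorphism, as $C_1,C_2,\dots$. Fix $t$ and let $w=t\sum_{i\le t}|V(C_i)|$. For $i\le t$, let $M_i=tw$ if $C_i$ is $D$-bounded, and $M_i=t$ otherwise. Choose $n_i$ uniformly from $\{0,\dots,M_i-1\}$, independently for $i\le t$. Let $B$ be the disjoint union of $n_i$ copies of each $C_i$, and define
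\[
f_t(H)=\E\big[f(H\sqcup B)-f(B)\big].
\]
This function is invariant and $L$-Lipschitz, and it vanishes on the empty hypergraph.

Let $i\le t$. The isomorphism types of $B$ and $C_i\sqcup B$ are within total variation distance $1/t$, and $\|f(H\sqcup B)-f(B)\|_1\le L|V(H)|$ for every $B$. Hence
\[
\|f_t(H\sqcup C_i)-f_t(C_i)-f_t(H)\|_1\le 2L|V(H)|/t .
\]
Next, suppose that $C_i$ is $D$-bounded. Let $B'$ be $B$ without its copies of $C_i$, and let $B''$ be $B'$ together with $M_i$ copies of $C_i$. The average over $n_i$ telescopes, so $f_t(C_i)=\E[f(B'')-f(B')]/M_i$. The components of $B'$ that are not $D$-bounded have at most $w$ vertices in total. Deleting them from both hypergraphs shows that $f(B'')-f(B')$ is within $2Lw$ of $M_i\,c^D(C_i)$. Thus $\|f_t(C_i)-c^D(C_i)\|_1\le2L/t$.

A subsequential limit $\tilde f$ of the functions $f_t$ is therefore additive. It agrees with $c^D$ on connected $D$-bounded hypergraphs, and hence on all of $\HrD$.
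\end{proof}

\subsection{Local Rules}

\begin{definition}[Local rule]
A \emph{pattern of order $k$} is a $3^k$-uniform hypergraph with at most $4^k$ edges, none repeated. A \emph{local rule of order $k$} assigns a real number $\Phi(F)_e$ to every edge $e$ of every such pattern $F$, so that
\begin{enumerate}
\item $\Phi(F)_e$ depends only on the isomorphism type of the component of $e$, with $e$ marked, and
\item $\Phi(F)_e=1$ if $e$ meets no other edge.
\end{enumerate}
We set $\Phi(F)_e=0$ when $e$ is not an edge of $F$.
\end{definition}

\begin{lemma}\label{lem:rule}
For every local rule $\Phi$ of order $k$, there are a pattern $F$ and a vertex $v$ with $\|\Phi(F)-\Phi(F-v)\|_1\ge(6/5)^k$.
\end{lemma}

\begin{proof}
For $k=0$, take a single edge. Assume the claim for $k$, and let $\Phi$ have order $k+1$. Replacing every vertex of a pattern by three copies, and then applying $\Phi$, defines a local rule of order $k$. By induction, there are a $3^{k+1}$-uniform hypergraph $H$ with at most $4^k$ edges and a set $T$ of three vertices such that every edge contains all or none of $T$, and
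\[
\sigma:=\|\Phi(H)-\Phi(H-T)\|_1\ge(6/5)^k .
\]
Choose $\theta\in\{-1,1\}^{E(H)}$ with $\ip{\theta,\Phi(H)-\Phi(H-T)}=\sigma$.

Let $G$ be the union of four copies $H_0,\dots,H_3$ of $H$, in which the copies of $T$ are
\[
T_0=\{a_1,a_2,a_3\}\qquad\text{and}\qquad T_i=\{a_i,b_i,b'_i\}\quad(i=1,2,3).
\]
The copies share no vertices other than $a_1,a_2,a_3$. Then $G$ is a pattern of order $k+1$. For $G'$ obtained from $G$ by deleting vertices, let $\Phi_i(G')\in\R^{E(H)}$ be the restriction of $\Phi(G')$ to the edges of $H_i$, and put
\[
x_i(G')=\ip{\theta,\Phi_i(G')-\Phi(H-T)}/\sigma\qquad(i=0,1,2,3).
\]
Then $\sigma\|x(G')-x(G'')\|_1\le\|\Phi(G')-\Phi(G'')\|_1$. We evaluate $x$ on three hypergraphs.
\begin{itemize}
\item Automorphisms of $G$ permute $H_1,H_2,H_3$. So $x(G)=(u,t,t,t)$ for some $u,t\in\R$.
\item In $G-a_1$, the edges through $T_0$ and $T_1$ are gone, and edges of different copies are disjoint. So $x(G-a_1)=(0,0,1,1)$.
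\item In $G-b_2-b_3$, the edges through $T_2$ and $T_3$ are gone, and an automorphism exchanges $H_0$ and $H_1$. So $x(G-b_2-b_3)=(w,w,0,0)$ for some $w\in\R$.
\end{itemize}
Let $\lambda\sigma$ be the largest $\ell_1$ change of $\Phi$ in the three steps $G\to G-a_1$ and $G\to G-b_2\to G-b_2-b_3$. Then
\begin{align*}
\lambda&\ge|u|+|t|+2|1-t|\ge|u|+2-t,\\
2\lambda&\ge|u-w|+|t-w|+2|t|\ge3t-u .
\end{align*}
Three times the first inequality plus the second gives $5\lambda\ge6$.
\end{proof}

\subsection{From an Extension to a Local Rule}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that $c^D$ has an extension with stretch $s$. By Lemmas~\ref{lem:constants} and~\ref{lem:additive}, it has an invariant, additive, $srD$-Lipschitz extension $\tilde f$. Let $R=r-3^k$.

Given a pattern $F$ of order $k$ and labels $\ell:E(F)\to[D]$, build $B(F,\ell)\in\Hr$ as follows. Keep the vertices of $F$. Replace each edge $e$ by $D$ edges, each consisting of $e$ and $R$ new vertices, which we call the \emph{counters} of $e$. Put each counter of $e$ into $\ell(e)-1$ further edges, all of whose other vertices are new. Let $P(F,\ell)$ be obtained from $B(F,\ell)$ by deleting $V(F)$, and define
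\[
g(F,\ell)=\tilde f(B(F,\ell))-\tilde f(P(F,\ell)).
\]
The function $g$ is additive over the components of $F$. For $v\in V(F)$, there is a hypergraph $P'$ with $B(F,\ell)-v\cong B(F-v,\ell)\sqcup P'$ and $P(F,\ell)\cong P(F-v,\ell)\sqcup P'$. Therefore
\begin{equation}\label{eq:g}
\|g(F,\ell)-g(F-v,\ell)\|_1=\|\tilde f(B(F,\ell))-\tilde f(B(F,\ell)-v)\|_1\le srD .
\end{equation}
If $F$ is a single edge $e$, then $B(F,\ell)$ is $D$-bounded. In that case coordinate $\ell(e)$ of $g(F,\ell)$ equals $3^k+RD$, and all other coordinates equal $3^k$.

Now give each edge $e$ two labels $\ell(e),\ell'(e)\in[D]$, uniformly at random subject to all $2|E(F)|$ labels being distinct. Define
\begin{equation}\label{eq:phi}
\Phi(F)_e=\frac1{RD}\,\E\big[g(F,\ell)_{\ell(e)}-g(F,\ell)_{\ell'(e)}\big].
\end{equation}
A component that does not contain $e$ contributes zero to~\eqref{eq:phi}, because exchanging $\ell(e)$ and $\ell'(e)$ negates its contribution. Hence $\Phi$ is a local rule. For the same reason, if $e$ contains $v$, the right-hand side of~\eqref{eq:phi} vanishes when $g(F,\ell)$ is replaced by $g(F-v,\ell)$. Since the labels are distinct, \eqref{eq:g} now gives $\|\Phi(F)-\Phi(F-v)\|_1\le sr/R$ for all $F$ and $v$. Lemma~\ref{lem:rule} implies $s\ge(R/r)(6/5)^k$.
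\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1} (lower bound)]
Given an extension of $\dl$, apply $J$ and keep the first $D$ coordinates. By Lemmas~\ref{lem:constants} and~\ref{lem:conj}, this gives an extension of $c^D$ with no larger stretch. So it suffices to treat $c^D$. Let $m=\min\{r,D\}$. The claim is trivial for $m=1$. Otherwise choose $k$ with $m/8<4^k\le m/2$. Since $(6/5)^8>4$, Proposition~\ref{prop:lower} shows that the stretch is at least $\frac12(m/8)^{1/8}\ge\frac13m^{1/8}$.
\end{proof}

\section{Lipschitz Extensions of the Degree List and Distribution}\label{sec:ext}

It helps to see first why the greedy algorithm of~\cite{DLL16} fails for $r\ge3$. That algorithm keeps an edge whenever doing so respects the degree bound. Let $D=1$. Start with one edge containing a vertex $v$. Attach a new edge at each of its other $r-1$ vertices, then a new edge at each vertex just created, and so on for many levels. If the edges are scanned level by level, the algorithm keeps the even levels. Once $v$ is deleted, it keeps the odd levels. The levels grow geometrically, so the number of edges kept changes by $\Omega(|E|)$. In a graph, a change travels along a path; in a hypergraph, it branches.

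\subsection{Lipschitz Extension of the Degree List}\label{sec:list}

For $H=(V,E)$ and $y\in\R^E$, let $d(y)\in\R^V$ be given by $d(y)_u=\sum_{e\in E_u}y_e$. Call $y$ \emph{feasible} for $H$ if $y\in[0,1]^E$ and $d(y)\le D\one$.

\begin{definition}[Extension of the degree list]
Let $y$ minimize $\|D\one-d(y)\|_2^2$ among the vectors feasible for $H$. Define $\hat f_D(H)$ to be $d(y)$, sorted in nonincreasing order.
\end{definition}

For graphs, feasible vectors correspond to the symmetric flows of~\cite{RS15}, and the objective is half of theirs. The optimal $d(y)$ is the Euclidean projection of $D\one$ onto a polytope. So it is unique and computable in polynomial time, and it satisfies
\begin{equation}\label{eq:vi}
\ip{D\one-d(y),\,d(x)-d(y)}\le0\qquad\text{for every feasible }x .
\end{equation}

Fix $H$ and a vertex $v$. Let $y$ and $y'$ be rational minimizers for $H$ and $H-v$. Extend $y'$ by zero on $E_v$, which makes it feasible for $H$. Write $d=d(y)$ and $d'=d(y')$, so that $d'_v=0$.

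\begin{lemma}\label{lem:l2}
For every $r$, we have $\|d-d'\|_2^2\le rD^2$.
\end{lemma}

\begin{proof}
Let $g$ equal $y$ on $E_v$ and zero elsewhere. Then $y-g$ is feasible for $H-v$, and $\|d(g)\|_1=rd_v\le rD$. Apply~\eqref{eq:vi} to $H$ with $x=y'$, and to $H-v$ with $x=y-g$:
\[
\ip{D\one-d,\,d'-d}\le0,\qquad \ip{D\one-d',\,d-d(g)-d'}\le0 .
\]
Adding these gives $\|d-d'\|_2^2\le\ip{D\one-d',d(g)}\le rD^2$.
\end{proof}

For graphs, we combine the convexity argument of~\cite{RS15} with a decomposition into alternating trails, like the one used in~\cite{DLL16}.

\begin{lemma}\label{lem:graph}
For $r=2$, we have $\|d-d'\|_1\le2D$.
\end{lemma}

\begin{proof}
Choose a positive integer $M$ such that $My$ and $My'$ are integral. Form a multigraph with $M|y_e-y'_e|$ copies of each edge $e$, each carrying the sign of $y_e-y'_e$. At every vertex, pair positive edge ends with negative ones for as long as possible. This leaves $M|d_u-d'_u|$ unpaired ends at $u$, all with the sign of $d_u-d'_u$. Following the pairs splits the edges into closed trails and open trails, and each open trail joins two unpaired ends. All edges at $v$ are positive, so a trail can meet $v$ only at its ends.

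Suppose that some open trail avoids $v$. Let $g\in\R^E$ be its signed edge count divided by $M$. Then each $g_e$ lies between $0$ and $y_e-y'_e$, each $d(g)_u$ lies between $0$ and $d_u-d'_u$, and $d(g)\ne0$. In particular, $\ip{d-d',d(g)}>0$. Also, $y-g$ is feasible for $H$ and $y'+g$ is feasible for $H-v$. By~\eqref{eq:vi},
\[
\ip{D\one-d,\,-d(g)}\le0\qquad\text{and}\qquad\ip{D\one-d',\,d(g)}\le0 .
\]
The sum of these is $\ip{d-d',d(g)}\le0$, a contradiction.

So every open trail has an end at $v$. Counting ends gives $\sum_{u\ne v}|d_u-d'_u|\le d_v\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
If $H$ is $D$-bounded, then $y=\one$ is feasible and maximizes every coordinate of $d(y)$. Hence $\hat f_D(H)=\dl(H)$. For arbitrary $H$ and $v$, we have $\|d-d'\|_\infty\le D$. So Lemma~\ref{lem:l2} gives $\|d-d'\|_p^p\le rD^p$ for $2\le p<\infty$. When $r=2$, Lemma~\ref{lem:graph} gives the same for $1\le p<\infty$. Sorting preserves these bounds, and they match Lemma~\ref{lem:constants}.
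\end{proof}

\subsection{A Set-Valued Extension of the Degree Distribution}\label{sec:set}

The entries of $c^D$ are threshold functions of the degrees, so edge weights alone do not describe them linearly. We let every vertex choose a random set of its edges, and we require only that the vertices of an edge agree on its probability. This is the local-consistency relaxation familiar from constraint satisfaction.

\begin{definition}[Selections]
A \emph{selection} for $H=(V,E)$ is a family $\mu=(\mu_u)_{u\in V}$, where $\mu_u$ is a distribution on subsets of $E_u$ of size at most $D$. For every edge $e$, the probability $\Pr_{S\sim\mu_u}[e\in S]$ must have the same value $y_e$ for all $u\in e$. Define
\[
z(\mu)_k=\sum_{u\in V}\Pr_{S\sim\mu_u}[\,|S|\ge k\,]\quad(k\in[D]),
\qquad
K_D(H)=\{z\in\R^D: z\le z(\mu)\text{ for some selection }\mu\}.
\]
\end{definition}

\begin{lemma}\label{lem:set}
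The sets $K_D(H)$ have the following properties.
\begin{enumerate}
\item Every $z\in K_D(H)$ satisfies $z\le c^D(H)$. If $H$ is $D$-bounded, then $c^D(H)\in K_D(H)$.
\item $K_D(H-v)\subseteq K_D(H)$, and every point of $K_D(H)$ is within $\ell_1$ distance $rD$ of $K_D(H-v)$.
\item $K_D(H)$ is a projection of a polyhedron whose description can be computed in polynomial time. In particular, it is closed and convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds because $|S|\le\deg(u)$ for $S\subseteq E_u$, and because in a $D$-bounded hypergraph every $u$ can choose $S=E_u$.

For item 2, a selection for $H-v$ becomes a selection for $H$ if $v$ chooses the empty set. Conversely, let $\mu$ be a selection for $H$. For $u\ne v$, let $\mu'_u$ be the distribution of $S\setminus E_v$ with $S\sim\mu_u$. Then $\mu'$ is a selection for $H-v$, and $\delta=z(\mu)-z(\mu')$ is nonnegative. We have
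\begin{equation}\label{eq:total}
\sum_kz(\mu)_k=\sum_u\E_{S\sim\mu_u}|S|=r\sum_ey_e ,
\end{equation}
and likewise for $\mu'$. Hence $\|\delta\|_1=r\sum_{e\in E_v}y_e=r\E_{S\sim\mu_v}|S|\le rD$. If $z\le z(\mu)$, then $z-\delta\in K_D(H-v)$.

For item 3, introduce variables $\lambda_{u,j}=\Pr_{\mu_u}[|S|=j]$ and $w_{u,j,e}=\Pr_{\mu_u}[|S|=j,\ e\in S]$ for $0\le j\le D$ and $e\in E_u$. They are nonnegative and satisfy
\[
\sum_j\lambda_{u,j}=1,\qquad w_{u,j,e}\le\lambda_{u,j},\qquad
\sum_{e\in E_u}w_{u,j,e}=j\lambda_{u,j},\qquad \sum_jw_{u,j,e}=y_e .
\]
Every nonnegative solution of this system comes from a selection. Indeed, if $\lambda_{u,j}>0$, then $(w_{u,j,e}/\lambda_{u,j})_{e\in E_u}$ is a point of the unit cube with coordinate sum $j$. It is therefore a convex combination of indicator vectors of $j$-element sets. Finally, $z\le z(\mu)$ is the linear condition $z_k\le\sum_u\sum_{j\ge k}\lambda_{u,j}$ for all $k$.
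\end{proof}

Items 1 and 2 say that, if a vector is identified with the set of vectors below it, then $K_D$ extends $c^D$ with stretch $1$ in the Hausdorff distance of $\ell_1$.

\subsection{From Sets to Histograms}\label{sec:hist}

For nonnegative $\theta\in\R^D$, let
\[
\Psi_D(H,\theta)=\max_{z\in K_D(H)}\ip{\theta,z}.
\]
This is the value of a linear program of polynomial size. By Lemma~\ref{lem:set}, it equals $\ip{\theta,c^D(H)}$ when $H$ is $D$-bounded, and for all $H$ and $v$,
\begin{equation}\label{eq:marginal}
0\le\Psi_D(H,\theta)-\Psi_D(H-v,\theta)\le rD\qquad\text{whenever }\theta\in\{0,1\}^D .
\end{equation}
We combine these scalar extensions using the classical factorization of the identity map $\ell_1\to\ell_2$ through $\ell_\infty$. Aden-Ali et al.~\cite{ASSSU26} use Kashin representations for a similar purpose, to extend sums of vectors on graphs.

Let $q=\lceil\log_2(D+1)\rceil$, so that $2^q\le2D$. For $a\in\{0,1\}^q$ and $k\in[D]$, let $\theta^a_k\in\{0,1\}$ be the inner product modulo $2$ of $a$ with the binary expansion of $k$. For uniformly random $a$, the functions $\chi_k(a)=2\theta^a_k-1$ are orthonormal and have mean zero.

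\begin{definition}[Extension of the cumulative histogram]
For $k\in[D]$, let
\[
\hat c_D(H)_k=2\,\E_a\big[\chi_k(a)\,\Psi_D(H,\theta^a)\big].
\]
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
Computing $\hat c_D$ takes one linear program for each $a$. If $H$ is $D$-bounded, then $\Psi_D(H,\theta^a)=\frac12\sum_{j}(1+\chi_j(a))\,c_j(H)$, so $\hat c_D(H)=c^D(H)$. For arbitrary $H$ and $v$, let $m(a)=\Psi_D(H,\theta^a)-\Psi_D(H-v,\theta^a)-rD/2$. By~\eqref{eq:marginal}, $|m(a)|\le rD/2$. Bessel's inequality gives
\[
\|\hat c_D(H)-\hat c_D(H-v)\|_2^2=4\sum_{k}\Big(\E_a[\chi_k(a)m(a)]\Big)^2\le4\,\E_a[m(a)^2]\le(rD)^2 .
\]
The bound on the stretch follows from Lemma~\ref{lem:constants}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1} (upper bound)]
By the Cauchy--Schwarz inequality, $\hat c_D$ is $(\sqrt D\cdot rD)$-Lipschitz in $\ell_1$. By Lemma~\ref{lem:conj}, $J\circ\hat c_D$ extends $\dl$ and obeys the same bound. Both statistics have Lipschitz constant $rD$ on $\HrD$.
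\end{proof}

\section{An Exponential Mechanism for Set-Valued Extensions}\label{sec:mech}

We now prove Theorem~\ref{thm:private}. We run the exponential mechanism~\cite{MT07} with a score built from $K_D(H)$. The score resembles the formula that Borgs, Chayes, Smith and Zadik~\cite{BCSZ18} use to extend private algorithms, which is not efficient in general. Ours is concave and is given by a convex program, so we can sample from it as in~\cite{BST14,HKM22}.

Throughout, $\eps\le1$, and $H$ has at most $N$ vertices and at most $N$ edges. The bound $N$ is not used in the proofs of privacy.

\subsection{Release for a Fixed Threshold}

Let $\dist$ denote $\ell_1$ distance to a set, and define
\[
g_H(z)=\ip{\one,z}-2\dist(z,K_D(H)),\qquad \loss_D(H)=r|E|-\Psi_D(H,\one).
\]
A $D$-bounded subhypergraph of $H$ gives a selection, so~\eqref{eq:total} implies
\begin{equation}\label{eq:loss}
0\le\loss_D(H)\le r\del_D(H).
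\end{equation}

\paragraph{Algorithm 1 (input $H,D,\eps$).}
Let $b=4rD/\eps$ and $Q=[-b,N+b]^D$. Use Lemma~\ref{lem:sample}, with $h=g_H/b$ and $\xi=\eps/4$, to sample a point $Z\in Q$. Output $Z$.

\begin{theorem}\label{thm:fixed}
Algorithm 1 runs in polynomial time and is $\eps$-node-private. Its output satisfies
\[
\E\|Z-c(H)\|_1\le2\loss_D(H)+14rD^2/\eps .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:set}, $g_H$ is concave and can be evaluated by linear programming. It is $3\sqrt D$-Lipschitz in $\ell_2$. This gives the running time.

Item 2 of Lemma~\ref{lem:set} implies $0\le g_H-g_{H-v}\le2rD$. So the ratio $e^{g_H/b}/e^{g_{H-v}/b}$ lies in $[1,e^{\eps/2}]$, and so does the ratio of the normalizing constants. The two target densities are thus within a factor $e^{\pm\eps/2}$ of each other. The sampler adds $\eps/4$ to the exponent for each of them, which proves privacy.

For accuracy, write $c=c^D(H)$. Let $z^*=z(\mu)\in[0,N]^D$ attain $\Psi_D(H,\one)$, and put $\eta=\ip{\one,c-z^*}$. The set $K_D(H)$ contains $\{z:z\le z^*\}$ and is contained in $\{z:z\le c\}$. For every $x\in\R^D$,
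\[
\ip{\one,z}-2\sum_k(z_k-x_k)_+=\ip{\one,x}-\|z-x\|_1 .
\]
Therefore
\[
\ip{\one,z^*}-\|z-z^*\|_1\ \le\ g_H(z)\ \le\ \ip{\one,c}-\|z-c\|_1 .
\]
The left inequality gives $\int_Qe^{g_H/b}\ge e^{\ip{\one,z^*}/b}\,(2b(1-1/e))^D\ge e^{\ip{\one,z^*}/b}\,b^D$. By the right inequality, the density of $Z$ is then at most $e^{\xi+\eta/b}\,b^{-D}e^{-\|z-c\|_1/b}$. Integrating, we get $\E e^{\|Z-c\|_1/(2b)}\le e^{\xi+\eta/b}\,4^D$. Jensen's inequality yields
\[
\E\|Z-c\|_1\le2\eta+2b(\xi+D\ln4)\le2\eta+14rD^2/\eps .
\]
The remaining coordinates of $c(H)$ add $\sum_{k>D}c_k(H)$ to the error. Since $\sum_kc_k(H)=r|E|$, we have $\eta+\sum_{k>D}c_k(H)=\loss_D(H)$.
\end{proof}

\subsection{Selecting a Threshold}

The generalized exponential mechanism of~\cite{RS15} could be used to select $D$. A direct method makes the error independent of $N$. It works because the noise term $rD^2/\eps$ grows faster than the sensitivity $rD$, so large thresholds can be tested with a small share of the privacy budget.

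\paragraph{Algorithm 2 (input $H,\eps$).}
For $j=0,\dots,\lceil\log_2N\rceil$, let $D_j=2^j$, $t_j=rD_j^2/\eps$ and $b_j=8rD_j^{3/2}/\eps$, and draw $Y_j\sim\Lap(b_j)$ independently. Let $\hat\jmath$ maximize $\Psi_{D_j}(H,\one)+Y_j-2t_j$. Run Algorithm 1 with threshold $D_{\hat\jmath}$ and privacy parameter $\eps/2$.

\begin{proof}[Proof of Theorem~\ref{thm:private}]
By~\eqref{eq:marginal}, the choice of $\hat\jmath$ is node-private with parameter $\sum_jrD_j/b_j=\frac\eps8\sum_j2^{-j/2}<\eps/2$. So Algorithm 2 is $\eps$-node-private.

By the choice of $\hat\jmath$, for every $j$,
\[
\loss_{D_{\hat\jmath}}(H)+t_{\hat\jmath}\le\loss_{D_j}(H)+2t_j-Y_j+(Y_{\hat\jmath}-t_{\hat\jmath}).
\]
We have $\E Y_j=0$. The expectation of the last term is at most
\[
\sum_i\E(Y_i-t_i)_+=\sum_i\frac{b_i}2e^{-t_i/b_i}=\frac{4r}\eps\sum_iD_i^{3/2}e^{-\sqrt{D_i}/8}=O(r/\eps).
\]
By Theorem~\ref{thm:fixed} and~\eqref{eq:loss}, the expected error is $O(r\del_{D_j}(H)+rD_j^2/\eps)$ for every $j$. Since $\del_N(H)=0$, the minimum in the theorem is attained at some $D\le N$. Take $j$ with $D\le D_j<2D$, and note that $\del_{D_j}(H)\le\del_D(H)$. Finally, Lemma~\ref{lem:conj} shows that $J(Z)$ estimates $\dl(H)$ with no larger error.
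\end{proof}

\section{Error Analysis}\label{sec:error}

\subsection{Optimality on Bounded-Degree Hypergraphs}

A standard hypercube argument gives a matching lower bound.

\begin{prop}\label{prop:optimal}
Let $\eps\le1$. Every algorithm that is $\eps$-node-private on $\HrD$ estimates $c^D(H)$ with expected $\ell_1$ error $\Omega(rD^2/\eps)$ for some $H\in\HrD$ of size polynomial in $r$, $D$ and $1/\eps$. The same holds for $\dl(H)$.
\end{prop}

\begin{proof}
Let $t=\lceil1/\eps\rceil$. For each $k\in[D]$, take a group of $t(r-1)D$ vertices, and give each of them degree $k-1$ using edges whose other vertices are new. Call the result $H_0$. For $x\in\{0,1\}^D$, form $H_x$ as follows. For each $k$ with $x_k=1$, split group $k$ into $tD$ sets of size $r-1$, add $t$ new vertices, and use each new vertex to complete $D$ of these sets to edges, so that every set is used once. Then $H_x$ is $D$-bounded, and
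\[
c^D(H_x)=c^D(H_0)+tMx,\qquad\text{where }Mx=(r-1)Dx+\ip{\one,x}\one .
\]
For real $x$ we have $\ip{\one,Mx}=rD\ip{\one,x}$, and hence $(r-1)D\|x\|_1\le(1+1/r)\|Mx\|_1$. So $M$ is invertible. An estimate $Z$ of $c^D(H_x)$ gives an estimate $\hat x=M^{-1}(Z-c^D(H_0))/t$ of $x$, with
\[
\|Z-c^D(H_x)\|_1\ge\tfrac23\,t(r-1)D\,\|\hat x-x\|_1 .
\]
Flipping $x_k$ moves $H_x$ by $t$ steps within $\HrD$, and $t\eps\le2$. So the probabilities that the test $\hat x_k\ge1/2$ errs on the two inputs sum to at least $e^{-2}$. For uniformly random $x$, this gives $\E|\hat x_k-x_k|\ge e^{-2}/4$. Summing over $k$ proves the first claim. The second follows from Lemma~\ref{lem:conj}.
\end{proof}

\subsection{Hypergraphs with $\alpha$-Decay}

Following~\cite{KNRS13,RS15}, a hypergraph with $n$ vertices and average degree $\bar d$ has \emph{$\alpha$-decay} if, for every $t>1$, at most $nt^{-\alpha}$ vertices have degree at least $t\bar d$. Let $p_H(k)$ be the fraction of vertices of degree $k$. The rate proved in~\cite{RS15} for graphs holds for hypergraphs, up to a factor of $r$.

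\begin{corollary}
Suppose that $n$ and the bound $N$ are public. There is a polynomial-time $\eps$-node-private algorithm, which is given neither $\alpha$ nor $\bar d$, with the following guarantee. If $H$ has $\alpha$-decay for some $\alpha>1$, and $\eps n\bar d^{\alpha}\ge1$, then its output $\hat p$ satisfies
\[
\E\|\hat p-p_H\|_1=O_\alpha\Big(r\,\bar d^{\frac{2\alpha}{\alpha+1}}\,(\eps n)^{-\frac{\alpha-1}{\alpha+1}}\Big).
\]
\end{corollary}

\begin{proof}
Run Algorithm 2, set $Z_0=n$, and output $\hat p(k)=(Z_k-Z_{k+1})/n$ for $k\ge0$. Then $\|\hat p-p_H\|_1\le2\|Z-c(H)\|_1/n$. By $\alpha$-decay, $c_k(H)\le n(\bar d/k)^\alpha$ for all $k\ge1$, so
\[
\del_D(H)\le\sum_{k>D}c_k(H)\le\frac{n\bar d^{\alpha}}{(\alpha-1)D^{\alpha-1}} .
\]
Apply Theorem~\ref{thm:private} with $D=\lceil(\eps n\bar d^{\alpha})^{1/(\alpha+1)}\rceil$.
\end{proof}

\end{document}
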